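# A converse to the generalized Hadamard test: Short versus long circuits for learning functions on the unitary group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $m$ in an unknown unitary $g\in\mathsf U(d)$ can be estimated without bias by a Hadamard test with $m$ controlled queries. The outcome must be rescaled, sometimes by a power of $d$, and the scale determines how often the test has to be repeated. We ask whether a longer circuit can avoid this cost.

We first show that, for $T\le d/(40m^2)$, the part of degree at most $m$ in the mean of any bounded $T$-query estimator is reproduced by an $m$-query test of scale $O_m(T^{m/2})$. The exponent is optimal. We then treat the Probably Approximately Correct (PAC) criterion. For every bounded quadratic polynomial, the query complexity lies between the best scale of a two-query test and its square, up to accuracy factors. For cubic polynomials, no such converse holds.

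The main tool is an exact commutation relation on the Hardy space of the unitary group.

## 1 Introduction

A closed quantum device is described by a unitary $g\in\mathsf U(d)$, and often only one number $f(g)$ is wanted from it, such as a fidelity, a correlation function, or a matrix element of a representation. Learning all of $g$ costs $\Theta(d^2)$ queries [HKOT23]. One would therefore like to know which functions are much cheaper, and which circuits achieve the saving.

Suruga [Sur25] proposed a general approach. The number of queries to the controlled operation C-$g$ needed to make the Haar-averaged squared bias smaller than $\varepsilon$ is shown there to be, up to constants, an approximate degree $\mathsf{Rep}_\varepsilon(f)$. The estimator is a generalized Hadamard test whose outcome is multiplied by a trace norm $\|A\|_1$. Averaging $O(\|A\|_1^2/\varepsilon^2)$ runs gives a PAC estimate.

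This scale can be a power of $d$ even in degree two, and lower bounds based on the degree [SY23, Sur25] do not detect it. Sharp bounds are known for particular tasks, including trace estimation without inverse queries [TW25] and shadow estimation of unitary channels [HLS+26]. The adversary bound [Bel15] applies to general tasks, but it does not say whether short circuits suffice. This leaves the following question.

> *If every short Hadamard test for $f$ needs a large scale, can a long circuit do much better?*

### 1.1 Our contributions

The test of [Sur25] makes its queries in parallel. We also allow them in sequence; Proposition 8 shows that this is necessary. A *chain* of length $k$ is a function
$$
g\mapsto W_k\,(g_k\otimes I)\,W_{k-1}\cdots W_1\,(g_1\otimes I)\,W_0,\qquad g_j\in\{g,g^*\},
$$
where the $W_j$ are fixed matrices, $W_0$ is a column and $W_k$ is a row. Its *weight* is $\prod_j\|W_j\|$. The chain is *forward* if every $g^*$ stands to the left of every $g$.

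For a polynomial $q$ of degree at most $m$ in the entries of $g$ and $\bar g$, define
$$
\gamma_m(q):=\inf\Big\{\sum_j\mathrm{weight}(q_j)\ \Big|\ q=\sum_j q_j,\ \text{each }q_j\text{ a forward chain of length}\le m\Big\}.
$$
Define $\gamma_m^\pm$ in the same way with arbitrary chains. An $m$-query Hadamard test estimates $q$ without bias, with outputs of modulus at most $3\gamma_m(q)$ (Proposition 5). Our results are converses to this statement.

#### 1.1.1 First result

The *mean* of an algorithm is its expected output as a function of $g$. Its *magnitude* is the largest modulus of an output. Let $P_{\le m}$ be the orthogonal projection of $L^2(\mathsf U(d))$ onto the polynomials of degree at most $m$.

**Theorem 1.** *Let $m\ge1$, and let $p$ be the mean of an algorithm of magnitude $K$ that makes $T$ queries to C-$g$. If $T\le d/(40m^2)$, then*
$$
\gamma_m(P_{\le m}p)\le C_m\,K\,T^{m/2},
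$$
*where $C_m$ depends only on $m$. The exponent $m/2$ cannot be lowered. Without the condition on $T$, the bound holds with $T^m$ in place of $T^{m/2}$.*

Recall that $\mathsf{Rep}_\varepsilon(f)$ is the largest $t$ with $\|f-P_{\le 2t}f\|_{L^2}^2\ge\varepsilon$, or $0$ if there is none. The averaged bias of an algorithm with mean $p$ is $\|f-p\|^2_{L^2}$.

**Corollary 1.** *Let $f\in L^2(\mathsf U(d))$ and $m=2\mathsf{Rep}_\varepsilon(f)+2$. Suppose that an algorithm with $T\le d/(40m^2)$ queries and magnitude $K$ has averaged bias less than $\varepsilon$. Then an $m$-query Hadamard test of magnitude $C_mKT^{m/2}$ has averaged bias less than $2\varepsilon$.*

**Remarks on Theorem 1.**

- If $f$ has degree $m$ and the algorithm is unbiased, then $P_{\le m}p=f$. The least magnitude of an unbiased estimator with $m\le T\le d/(40m^2)$ queries therefore lies between $\gamma_m(f)/(C_mT^{m/2})$ and $3\gamma_m(f)$.
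- Theorem 1 is a bound on Fourier growth. Direct differentiation of a quantum circuit gives the rate $T^m$. The rate $T^{m/2}$ is, up to logarithms, that of classical decision trees on the Boolean cube [SSW21]. Improved bounds for quantum algorithms on the cube are known when adaptivity is limited [GSTW24, ESP26]. Here adaptivity is unrestricted, and the improvement comes from the absence of inverse queries.
- The closest earlier result is the $\Omega(\min\{d,\varepsilon^{-2}\})$ bound of Tang and Wright for trace estimation [TW25]. It exhibits the rate $\sqrt T$ for one linear function. To our knowledge, the bound for general functions and higher degrees is new.

#### 1.1.2 Second result

Let $Q_{\varepsilon,\delta}(f)$ be the least number $T\ge1$ of queries to C-$g$ with which $f(g)$ can be estimated within $\varepsilon$, with failure probability less than $\delta$ for every $g$. Let $Q^\pm_{\varepsilon,\delta}(f)$ be the same quantity when C-$g^*$ is also available. Define
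$$
\mathsf{Had}_\varepsilon(f):=\inf\{\gamma_2(q)\mid \deg q\le2,\ \|f-q\|_{\sup}\le\varepsilon\},
$$
and define $\mathsf{Had}^\pm_\varepsilon(f)$ with $\gamma_2^\pm$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, let $f$ have degree at most two with $\|f\|_{\sup}\le1$, and let $0<\varepsilon,\delta<1/2$. Then*
$$
C^{-1}\,\mathsf{Had}_{C(\varepsilon+\delta)\log d}(f)\ \le\ Q_{\varepsilon,\delta}(f)\ \le\ C\Big(1+\frac{\mathsf{Had}_{\varepsilon/2}(f)}{\varepsilon}\Big)^2\log\frac1\delta .
$$
*The factor $\log d$ can be omitted if $f$ has no terms $g_{ij}\bar g_{kl}$. Moreover,*
$$
C^{-1}\,\mathsf{Had}^\pm_{C(\varepsilon+\delta)}(f)^{1/2}\ \le\ Q^\pm_{\varepsilon,\delta}(f)\ \le\ C\Big(1+\frac{\mathsf{Had}^\pm_{\varepsilon/2}(f)}{\varepsilon}\Big)\log\frac1\delta .
$$

Thus a family of bounded quadratic functions can be estimated with $\mathrm{poly}(\log d,1/\varepsilon)$ queries exactly when repeated two-query tests achieve this. Degree two is the limit of this phenomenon.

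**Theorem 3.** *For every $d$ divisible by three there is a cubic polynomial $f$ with $\|f\|_{\sup}\le1$ and $Q_{\varepsilon,\delta}(f)\le\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ such that the following holds. For every $m\ge3$ and every polynomial $q$ of degree at most $m$,*
$$
\|f-q\|_{\sup}\le\frac1{16m^3}\quad\Longrightarrow\quad\gamma_m(q)\ge\gamma_m^\pm(q)=\Omega\big(\sqrt d/m^3\big).
$$

**Remarks on Theorem 2.**

- The first lower bound is attained up to polylogarithmic factors, for values of $\mathsf{Had}$ ranging from constant to order $d$ (Proposition 7). The first upper bound is attained by the normalized trace, for constant $\delta$ and large $d$ [TW25].
- We do not determine whether the factor $\log d$ is necessary, or whether the square in the upper bound is necessary at constant accuracy. All our results concern queries, not gate counts.
- The norms $\gamma_m$ are built from completely bounded norms, which describe Boolean query algorithms with a given number of queries [ABP19]. Bounded quadratic polynomials on the cube are always easy, by Grothendieck's inequality [AAI+16]; see also [BEG22]. On $\mathsf U(d)$ they can be hard, and Theorem 2 identifies which ones are.

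### 1.2 Proof techniques

**Lower bounds.** Without inverse queries, the state of an algorithm is holomorphic in $g$, and each query acts as an isometry of a Hardy space. We compute the commutator of this isometry with the operator that extracts a Fourier coefficient. The range of the commutator is orthogonal to the range of the isometry. The contributions of the $T$ queries therefore add in squares.

A related orthogonality appears in [TW25], and the vanishing of cross terms also underlies limits in noisy metrology [DM14]. The Hardy space is a purification of the Haar oracle, in the spirit of [MH25, FLM+26]. Its Toeplitz operators have a classical theory [Upm83]; we prove the identity that we need directly.

For Theorem 2, projecting onto low degrees could amplify the error. We instead bound derivatives at all points of a matrix ball, and combine duality with the small-step hybrid argument of [RT19, CHLT19]. A product of small rotations, with a $\sinh$ estimate reminiscent of Krivine's [Kri79], gives the statements without $\log d$.

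**Upper bounds.** These follow the sampling scheme of [Sur25], with chains in place of singular vectors.

### 1.3 Organization of the paper

Section 2 collects definitions and standard facts. Sections 3 and 4 prove the lower and upper bounds in Theorems 1 and 2. Section 5 gives applications and proves Theorem 3. Two auxiliary estimates are in Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $[A,B]=AB-BA$, and $\log$ for the natural logarithm. Inner products are antilinear in the first argument. Expectations over compact groups use Haar measure. Constants $C$ are absolute, constants $C_k$ depend only on $k$, and both may change from line to line.

### 2.1 Prerequisites from representation theory

Let $k=a+b\le d$. On $V=(\mathbb C^d)^{\otimes k}$, consider $\rho(g)=g^{\otimes a}\otimes\bar g^{\otimes b}$ and the commuting action of $\Sigma=\mathfrak S_a\times\mathfrak S_b$. A tensor is *traceless* if every contraction of one of the first $a$ positions with one of the last $b$ positions vanishes. Let $V_0$ be the space of traceless tensors.

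**Fact 1** (Mixed Schur–Weyl duality [BCH+94]).

1. $V_0\cong\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where $S_\lambda$ runs over the irreducible representations of $\Sigma$. The $V_\lambda$ are irreducible representations of $\mathsf U(d)$, pairwise inequivalent, also across different pairs $(a,b)$.
2. $V$ is a direct sum indexed by the partial matchings between the first $a$ and the last $b$ positions. Each summand carries $\sum_i|ii\rangle$ on every matched pair and a traceless tensor on the other positions.

Let $d_\lambda$ and $\chi_\lambda$ be the dimension and character of $V_\lambda$. By the Peter–Weyl theorem, the projection onto the matrix elements of $V_0$ is
$$
P_{a,b}\,p(g)=\sum_\lambda d_\lambda\,\mathbf E_x\big[p(x)\chi_\lambda(x^*g)\big].\tag{1}
$$
For $d\ge m$, Fact 1 gives $P_{\le m}=\sum_{a+b\le m}P_{a,b}$.

**Fact 2.** On $(\mathbb C^n)^{\otimes(t+1)}$, the sum of transpositions $(0\,1)+\dots+(0\,t)$ has all eigenvalues at least $-\min\{t,n-1\}$.

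Indeed, this is a Jucys–Murphy element. Its eigenvalues are contents of boxes in Young diagrams with $t+1$ boxes [OV96], and by Schur–Weyl duality only diagrams with at most $n$ rows occur.

### 2.2 Algorithms and their complexity

A *$T$-query algorithm*, with $T\ge1$, prepares
$$
\psi(g)=U_TO_g\cdots U_1O_gU_0|0\rangle,\qquad O_g=\text{C-}g\otimes I,
$$
measures it, and outputs a complex number determined by the outcome. Its mean is $p(g)=\langle\psi(g),M\psi(g)\rangle$ for a diagonal matrix $M$, and its magnitude is $\|M\|$. Randomness and intermediate measurements are included by deferring measurements. Outputs need not lie in the range of $f$. A *two-way* algorithm may also use $O_g^*$.

A *form* is a function $u(Y_1,\dots,Y_k)$ of $n_i\times n_i$ matrices that is linear or antilinear in each variable. Its *type* records which variables are linear. The norm $\|u\|_{\sup}$ is the supremum over unitaries, or equivalently over contractions. We define $\gamma(u)$ and $\gamma^\pm(u)$ using chains in which each variable occurs once, as $Y_i$ if it is linear and as $Y_i^*$ otherwise.

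All these norms live on finite-dimensional spaces, so the triangle inequality extends to integrals. Infinite-dimensional ancillas do not change them, as one sees by inserting finite-rank projections and passing to the limit. A *vector chain* is a chain whose last factor is an arbitrary operator instead of a row.

**Fact 3.**

1. We have $\|u\|_{\sup}\le\gamma^\pm(u)\le\gamma(u)$, and complex conjugation preserves all three norms. If $u$ is linear in every variable, then $\gamma(u)=\gamma^\pm(u)$.
2. Substituting $\alpha Y_i\beta$ for $Y_i$ multiplies $\gamma$ and $\gamma^\pm$ by at most $\|\alpha\|\|\beta\|$. For $\gamma^\pm$, the same holds for $\alpha Y_i^*\beta$.
3. $\gamma(u)$ is at most $\sqrt{n_1\cdots n_k}$ times the Euclidean norm of the coefficients of $u$.
4. If $k=1$, then $\gamma(u)=\|u\|_{\sup}$. If $k=2$, then $\gamma(u)\le\sqrt{n_1n_2}\,\|u\|_{\sup}$.

*Proof.* Items 1 and 2 follow from the definitions. For item 3, let $\Omega=\sum_j|jj\rangle$. The vector $(Y_i\otimes I)\Omega$ lists the entries of $Y_i$ and is a vector chain of weight $\sqrt{n_i}$. Put the linear variables in a ket, the antilinear variables in a bra, and the coefficient matrix between them.

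For $k=1$, use the singular value decomposition. For $k=2$, put one variable in the ket, choosing a linear one if possible, and the other in the bra. The matrix between them has norm at most $\|u\|_{\sup}$, because matrices of Hilbert–Schmidt norm one are contractions. ∎

### 2.3 The Poisson extension

For an $n\times n$ matrix $X$ with $\|X\|<1$, put $\Delta_X=(I-X^*X)^{1/2}$ and
$$
\phi_X(h)=X+\Delta_{X^*}\,h\,(I+X^*h)^{-1}\Delta_X .
$$

**Fact 4** ([Hua63]). The map $\phi_X$ sends $\mathsf U(n)$ to itself. For Haar-random $h$, the matrix $\phi_X(h)$ has mean $X$ and density
$$
g\mapsto\det(I-X^*X)^n\,|\det(I-X^*g)|^{-2n}.
$$

For $k\le d$, write $d=n_1+\dots+n_k$ with $n_i\in\{n,n+1\}$ and $n=\lfloor d/k\rfloor$. Let $\mathsf B_k=\prod_i\mathsf U(n_i)$ be the block-diagonal subgroup. The *Poisson extension* of a function $p$ on $\mathsf B_k$ is
$$
F(X_1,\dots,X_k)=\mathbf E_h\,p\big(\phi_{X_1}(h_1),\dots,\phi_{X_k}(h_k)\big).
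$$

The real derivative in direction $Y$ splits into a linear part $\partial_Y$ and an antilinear part $\bar\partial_Y$. For disjoint $\mathcal I,\mathcal J\subseteq\{1,\dots,k\}$, define the form
$$
D_{\mathcal I,\mathcal J}F(X)=\prod_{i\in\mathcal I}\partial_{Y_i}\prod_{i\in\mathcal J}\bar\partial_{Y_i}\,F(X),
$$
where the $i$-th derivative acts on $X_i$. With $\tilde Y_i=\Delta_{X_i^*}^{-1}Y_i\Delta_{X_i}^{-1}$, we have
$$
D_{\mathcal I,\mathcal J}F(X)=\mathbf E_h\Big[p(\phi_X(h))\prod_{i\in\mathcal I}n_i\operatorname{Tr}(h_i^*\tilde Y_i)\prod_{i\in\mathcal J}n_i\operatorname{Tr}(\tilde Y_i^*h_i)\Big].\tag{2}
$$
To see this, note that $\partial_Y$ of the logarithm of the density is
$$
n\operatorname{Tr}\big[\big((g-X)^{-1}-(I-X^*X)^{-1}X^*\big)Y\big].
$$
At $g=\phi_X(h)$ we have $(g-X)^{-1}=\Delta_X^{-1}(h^*+X^*)\Delta_{X^*}^{-1}$, so this expression equals $n\operatorname{Tr}(h^*\tilde Y)$. The joint density is a product, and each factor is differentiated at most once.

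For $a+b=k$, we write $\mathcal L_{a,b}\,p$ for the form (2) at $X=0$, with $\mathcal I=\{1,\dots,a\}$ and $\mathcal J=\{a+1,\dots,k\}$.

## 3 Lower bound

### 3.1 A commutation relation

Let $H^2$ be the closure in $L^2(\mathsf U(n))$ of the holomorphic polynomials. Homogeneous polynomials of different degrees are orthogonal. Let $z_{ij}$ be multiplication by $h_{ij}$ on $H^2$.

The operator matrix $S=(z_{ij})$ is an isometry of $\mathbb C^n\otimes H^2$, so $\Pi=I-SS^*$ is a projection. Define
$$
A_Y=n\sum_{i,j}Y_{ij}\,z_{ij}^* .
$$
This is the adjoint of multiplication by $n\operatorname{Tr}(Y^*h)$.

**Proposition 1.** *There is a positive, injective, degree-preserving operator $\Gamma$ on $\mathbb C^n\otimes H^2$ such that*
$$
[A_Y,S]=\Pi\,Y\,\Gamma\qquad\text{for all }Y.
$$
*It has norm at most $n$, and norm at most $2$ on degrees at most $n/2$.*

*Proof.* All computations take place on polynomials. Let $\partial_{ij}$ be differentiation in $h_{ij}$, and put $E_{lj}=\sum_rz_{rl}\partial_{rj}$. These operators generate right translations, which are unitary, so $E_{lj}^*=E_{jl}$. Also,
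$$
[E_{lj},z_{rs}]=\delta_{js}z_{rl}.\tag{3}
$$

Let $J$ be the self-adjoint operator matrix with entries $J_{jl}=E_{lj}$. Identify the polynomials of degree $t$ with $\mathrm{Sym}^t(\mathbb C^n\otimes\mathbb C^n)$. Then $J$ is the sum of the transpositions of the extra factor $\mathbb C^n$ with the $t$ column indices. By Fact 2, the operator $\Gamma:=n(n+J)^{-1}$ exists and has the stated properties.

Unitarity of $h$ gives $\partial_{ij}\varphi=\sum_l\bar h_{il}E_{lj}\varphi$ on $\mathsf U(n)$. Projecting onto $H^2$ gives $\partial_{ij}=\sum_lz_{il}^*E_{lj}$. The adjoint of (3) gives $[z_{il}^*,E_{lj}]=z_{ij}^*$, and therefore
$$
\partial_{ij}=\sum_l(n+J)_{jl}\,z_{il}^* .
$$
Take the commutator with $z_{rs}$ and use (3):
$$
\sum_l(n+J)_{jl}\,[z_{il}^*,z_{rs}]=\delta_{js}\Big(\delta_{ri}-\sum_lz_{rl}z_{il}^*\Big)=\delta_{js}\,\Pi_{ri}.
$$
Hence $n[z_{ij}^*,z_{rs}]=\Gamma_{js}\Pi_{ri}$.

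The operator $\sum_lz_{rl}z_{il}^*$ is invariant under right translations. Thus $\Pi_{ri}$ commutes with every $E_{lj}$, and so with $\Gamma_{js}$. Multiplying by $Y_{ij}$ and summing over $i,j$ proves the identity. ∎

### 3.2 Derivatives of the mean

**Proposition 2.** *Let $p$ be the mean of an algorithm with $T$ queries and magnitude $K$. Let $F$ be the Poisson extension of its restriction to $\mathsf B_k$. Suppose that all $\|X_i\|\le1/2$, and put $j=|\mathcal I|+|\mathcal J|$.*

1. *If the algorithm is two-way, then $\gamma^\pm(D_{\mathcal I,\mathcal J}F(X))\le C_kKT^j$.*
2. *If it uses only C-$g$ and $kT\le n/20$, then $\gamma(D_{\mathcal I,\mathcal J}F(X))\le C_kKT^{j/2}$.*

*Proof.* By Fact 3(2), it suffices to bound (2) with $Y_i$ in place of $\tilde Y_i$. We split each query into $k$ controlled operations, one for each block.

*Part 1.* By (2), our form is the derivative $D_{\mathcal I,\mathcal J}$ at $X'=0$ of $\mathbf E_h\,p(\phi_X(\phi_{X'}(h)))$. In one block, the real derivative of $\phi_X(\phi_{X'}(h))$ in direction $Y$ is
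$$
\Delta_{X^*}(I+hX^*)^{-1}\,(Y-hY^*h)\,(I+X^*h)^{-1}\Delta_X .
$$
The two outer factors have norm at most $2$. Each block or its adjoint occurs $2T$ times in $\langle\psi,M\psi\rangle$. For each $h$, the product rule gives at most $(2T)^j$ chains of weight at most $4^jK$.

*Part 2.* Work in the tensor product of the $k$ Hardy spaces and the workspace of the algorithm. As a function of $h$, the final state on input $\phi_X(h)$ is $\psi_{kT}$, where
$$
\psi_s=R_s\cdots R_1\psi_0 .
$$
Here $\psi_0$ is a constant unit vector. Each $R_t$ is a controlled application of $\phi_{X_i}(S_i)$ for one block $i=i(t)$, composed with constant unitaries. It is multiplication by a holomorphic unitary-valued function, so it is an isometry.

Let $A_i=A_{Y_i}$ act on the $i$-th Hardy space, and set $\psi_{\mathcal I,s}=\prod_{i\in\mathcal I}A_i\,\psi_s$. Operators on different tensor factors commute. Our form therefore equals
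$$
\Big\langle\prod_{i\in\mathcal I}A_i^*\,\psi_{kT},\ M\prod_{i\in\mathcal J}A_i^*\,\psi_{kT}\Big\rangle=\langle\psi_{\mathcal J,kT},\,M\psi_{\mathcal I,kT}\rangle.\tag{4}
$$

Proposition 1 and the product rule for commutators give
$$
[A_Y,\phi_X(S)]=\Delta_{X^*}(I+SX^*)^{-1}\,\Pi\,Y\,\Gamma\,(I+X^*S)^{-1}\Delta_X .
$$
Consequently, suppressing identity factors,
$$
[A_{i(t)},R_t]=B_t\,Y_{i(t)}\,\Gamma_{i(t)}\,G_t .
$$
The operators $B_t$ and $G_t$ have norm at most $2$ and do not depend on the $Y_i$, and $G_t$ is surjective. All other $A_i$ commute with $R_t$.

We now prove the key orthogonality. The isometry $R_t$ commutes with the scalar multiplier $A_i^*$, so $R_t^*$ commutes with $A_i$. Thus
$$
R_t^*[A_i,R_t]=A_iR_t^*R_t-R_t^*R_tA_i=0 .
$$
Take $Y_{i(t)}=I$. Since $\Gamma_{i(t)}G_t$ has dense range, we get $R_t^*B_t=0$. For $t'<t\le s$, it follows that
$$
(R_s\cdots R_{t+1}B_t)^*(R_s\cdots R_{t'+1}B_{t'})=B_t^*R_t\cdots R_{t'+1}B_{t'}=0 .
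$$
The row operator $(R_s\cdots R_{t+1}B_t)_{t\le s}$ therefore has norm at most $2$.

Each $A_i$ annihilates constants. For nonempty $\mathcal I$, commuting the $A_i$ to the right gives
$$
\psi_{\mathcal I,s}=\sum_{i\in\mathcal I}\ \sum_{t\le s:\ i(t)=i}R_s\cdots R_{t+1}B_t\,Y_i\,\Gamma_i\,G_t\,\psi_{\mathcal I\setminus\{i\},\,t-1}.\tag{5}
$$
Let $\Gamma_i'$ equal $\Gamma_i$ on degrees at most $n_i/2$ in $h_i$, and zero on higher degrees. Then $\|\Gamma_i'\|\le2$. Define $\psi'_{\mathcal I,s}$ by the recursion (5) with $\Gamma_i'$ in place of $\Gamma_i$, starting from $\psi'_{\emptyset,s}=\psi_s$.

We claim that $\psi'_{\mathcal I,s}$ is a sum of vector chains, one for each ordering of $\mathcal I$, each of weight at most $(8\sqrt T)^{|\mathcal I|}$. Argue by induction on $|\mathcal I|$, and fix an ordering whose last variable is $Y_i$. The inner sum in (5) involves at most $T$ shorter chains with a common ordering. Rescale them so that all their operators are contractions and each weight is carried by the initial vector. Their direct sum is then one vector chain, whose weight is at most $\sqrt T$ times the largest of their weights. Applying $\bigoplus_t\Gamma_i'G_t$, then $Y_i$, and then the row operator costs a factor of at most $8$. This proves the claim.

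The form $\langle\psi'_{\mathcal J,kT},M\psi'_{\mathcal I,kT}\rangle$ is thus a sum of forward chains of total weight at most $C_kKT^{j/2}$. By Lemma A.1, its difference from (4) has $\gamma$-norm at most $C_kK$. ∎

### 3.3 From blocks to the full group

For $v,w\in\mathsf U(d)$, define $p_{v,w}(h)=p(vhw)$ on $\mathsf B_k$. If $p$ is the mean of an algorithm, then so is $p_{v,w}$, with the same number of queries and the same magnitude.

**Proposition 3.** *Let $1\le k=a+b\le d$. There is a signed measure $\nu$ of total variation at most $C_k$, on tuples consisting of unitaries $v,w$ and contractions $\alpha_i,\beta_i$, such that for every continuous $p$,*
$$
P_{a,b}\,p(g)=\int(\mathcal L_{a,b}\,p_{v,w})(\alpha_1g\beta_1,\dots,\alpha_kg\beta_k)\,d\nu .
$$

*Proof.* Let $\iota_i:\mathbb C^{n_i}\to\mathbb C^d$ be the inclusion of the $i$-th block. Put
$$
N=\prod_in_i,\qquad e=\bigotimes_i\iota_i\iota_i^*,\qquad R=\mathbf E_w\,\rho(w)^*e\rho(w).
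$$
For $d\times d$ matrices $Z_i$, let $\mathbf Z=Z_1\otimes\dots\otimes Z_a\otimes\bar Z_{a+1}\otimes\dots\otimes\bar Z_k$. The matrix $x=vhw$ is Haar distributed and independent of $w$. Hence (2) gives
$$
\mathbf E_{v,w}\,(\mathcal L_{a,b}\,p_{v,w})\big((\iota_i^*v^*Z_iw^*\iota_i)_i\big)=N\,\mathbf E_x\big[p(x)\operatorname{Tr}(R\rho(x)^*\mathbf Z)\big].\tag{6}
$$

The blocks are disjoint, so the range of $e$ lies in $V_0$. Since $R$ commutes with $\rho$, it has the form $\bigoplus_\lambda I\otimes R_\lambda$ on $V_0$ and vanishes on $V_0^\perp$. For $\sigma\in\Sigma$, disjointness also gives
$$
\sum_\lambda d_\lambda\operatorname{Tr}(R_\lambda\sigma)=\operatorname{Tr}(e\sigma)=N\,\mathbf 1[\sigma=\mathrm{id}].
$$
Fourier inversion on $\Sigma$ yields $R_\lambda=\dfrac{Ns_\lambda}{|\Sigma|d_\lambda}I$, where $s_\lambda=\dim S_\lambda$.

Let $\tau(\sigma)$ be the trace of $\sigma$ on $V_0$, and put $\Theta=\sum_\sigma\tau(\sigma)\sigma$. By orthogonality of characters, $\Theta$ acts on $V_\lambda\otimes S_\lambda$ as the scalar $|\Sigma|d_\lambda/s_\lambda$. Therefore
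$$
\operatorname{Tr}\big(R\rho(x^*g)\Theta^2\big)=N|\Sigma|\sum_\lambda d_\lambda\chi_\lambda(x^*g).
$$
By (1), the right side of (6), evaluated at the operator $\rho(g)\Theta^2$, equals $N^2|\Sigma|\,P_{a,b}\,p(g)$.

It remains to express $\Theta^2$ through product operators. A transposition equals $d\,\mathbf E_y[y\otimes y^*]$. A permutation with $c(\sigma)$ cycles is therefore $d^{k-c(\sigma)}$ times an average of product unitaries. Lemma A.2 gives $|\tau(\sigma)|\le C_kd^{c(\sigma)}$. Thus $\Theta^2$ is an integral of product unitaries against a signed measure of total variation at most $C_kd^{2k}$.

For each such product unitary, apply (6) with $Z_i$ equal to $g$ times the corresponding unitary factor, conjugated when $i>a$. Divide by $N^2|\Sigma|$ and use $N\ge(d/2k)^k$. ∎

*Proof of the bounds in Theorem 1.* Suppose $d\ge m$. The constant $P_{0,0}\,p$ has modulus at most $K$. Let $1\le k=a+b\le m$.

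If $T\le d/(40m^2)$, then $kT\le n/20$. Proposition 2 at $X=0$ gives $\gamma(\mathcal L_{a,b}\,p_{v,w})\le C_kKT^{k/2}$. Proposition 3 gives the same bound for $\gamma_m(P_{a,b}\,p)$. Now sum over $(a,b)$.

For larger $T$, note that the products of one entry from each block, multiplied by $\sqrt N$, are orthonormal. By (2) and Bessel's inequality, the coefficients of $\mathcal L_{a,b}\,p_{v,w}$ have Euclidean norm at most $\sqrt NK$. Fact 3(3) bounds its $\gamma$-norm by $NK\le d^kK\le C_mKT^m$, and we conclude as before.

The finitely many dimensions $d<m$ are covered by equivalence of norms. ∎

### 3.4 From derivatives to uniform approximation

**Proposition 4.** *Let $u(Y_1,Y_2)$ be a form that is linear in $Y_1$, with $\|u\|_{\sup}\le1$ and $n_1+n_2=d$. Let $F$ be smooth for $\|X_1\|,\|X_2\|<1$ and satisfy $|F-u|\le\eta$ there, where $\eta>0$. Let $\Lambda\ge1$.*

1. *Suppose that all $D_{\mathcal I,\mathcal J}F(X)$ with $\|X_i\|\le1/2$ have $\gamma^\pm$-norm at most $\Lambda$. Then some form $u'$ of the type of $u$ satisfies $\|u-u'\|_{\sup}\le C\eta$ and $\gamma^\pm(u')\le C\Lambda$.*
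2. *Suppose that they have $\gamma$-norm at most $\Lambda$, and that $|F|\le\Lambda$. Then some such $u'$ satisfies $\|u-u'\|_{\sup}\le C\eta\log d$ and $\gamma(u')\le C\Lambda$.*

*Proof.* Write $\gamma^\circ$ for $\gamma^\pm$ in part 1 and for $\gamma$ in part 2.

*Duality.* For $\theta>0$, define a norm on the forms of the type of $u$ by
$$
\kappa(u_0)=\min_{u'}\big(\|u_0-u'\|_{\sup}+\gamma^\circ(u')/\theta\big).
$$
Choose a linear functional $\mu$ with $\mu(u)=\kappa(u)$ and $|\mu|\le\kappa$. Since $\kappa\le\|\cdot\|_{\sup}$, it is represented by a complex measure of total variation at most one on pairs of unitaries. Absorb the phase of this measure into the first unitary, and place any missing mass equally on $(I,I)$ and $(-I,I)$. This gives a random pair $(y,y')$ with $\mu(u_0)=\mathbf E\,u_0(y,y')$.

Let $\omega$ be an independent uniform phase. Multiply $(y,y')$ by $(\omega,\bar\omega)$ if $u$ is bilinear, and by $(\omega,\omega)$ otherwise. This preserves $\mu$ and makes the law invariant under $(y,y')\mapsto(-y,-y')$. Forms whose type is neither that of $u$ nor that of $\bar u$ now have mean zero. Hence
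$$
|\mathbf E\,u_0(y,y')|\le\gamma^\circ(u_0)/\theta\qquad\text{for forms }u_0\text{ of all four types.}\tag{7}
$$

*The hybrid argument.* Take $L$ independent copies $(y_\ell,y'_\ell)$ and independent uniform signs $\sigma_\ell$. Put $\vartheta=\sqrt{s/L}$. In part 1, take $s=1$, $\Psi=F$, and
$$
x(y_1,\dots,y_L)=\frac12\times\text{the upper right block of }\prod_{\ell=1}^L\begin{pmatrix}\sqrt{1-\vartheta^2}\,I&\vartheta y_\ell\\-\vartheta y_\ell^*&\sqrt{1-\vartheta^2}\,I\end{pmatrix}.
$$
The factors are unitary, so $\|x\|\le1/2$.

In part 2, take
$$
s=\frac1{128\log d},\qquad x(y_1,\dots,y_L)=\vartheta\sum_\ell y_\ell,\qquad\Psi=\zeta(X_1)\zeta(X_2)F .
$$
Here $\zeta$ is smooth, takes values in $[0,1]$, equals $1$ for $\|X\|\le1/4$, vanishes for $\|X\|\ge1/2$, and is $8$-Lipschitz in operator norm. Such a function is obtained by mollifying a piecewise linear function of $\|X\|$.

The mixed derivatives of this $\Psi$ have $\gamma$-norm at most $C\Lambda$. Indeed, every term containing a derivative of $\zeta$ is a product of two one-variable forms. Their chains can be concatenated in forward order, and Fact 3(4) bounds the weights.

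In both parts, put
$$
X_1=x(y_1,\dots,y_L),\qquad X_2=x(y'_1,\dots,y'_L),\qquad X_2^\sigma=x(\sigma_1y'_1,\dots,\sigma_Ly'_L).
$$
We claim that, as $L\to\infty$,
$$
|\mathbf E\,\Psi(X_1,X_2)-\mathbf E\,\Psi(X_1,X_2^\sigma)|\le Cs\Lambda/\theta+o(1).\tag{8}
$$

Insert the signs one at a time, and condition on all indices other than $\ell$. The two arguments of $\Psi$ take the form $x_1+\vartheta H_1(y_\ell)$ and $x_2+\vartheta H_2(y'_\ell)$. In part 2, $H_i(y)=y$. In part 1, $H_i(y)=\alpha y\beta+\alpha'y^*\beta'$ with contractions $\alpha,\beta,\alpha',\beta'$.

By the joint sign symmetry, inserting $\sigma_\ell$ lowers the expectation by
$$
\frac14\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1\epsilon_2\,\mathbf E\,\Psi\big(x_1+\epsilon_1\vartheta H_1(y),\,x_2+\epsilon_2\vartheta H_2(y')\big).
$$
By Taylor's theorem, this is $\vartheta^2$ times the expected real mixed derivative of $\Psi$ in the directions $H_1(y),H_2(y')$, plus $O(\vartheta^3)$. The implied constant is independent of $L$. The derivative is a sum of at most sixteen forms in $(y,y')$, each of $\gamma^\circ$-norm at most $C\Lambda$ by Fact 3(2). Apply (7) and sum over $\ell$ to obtain (8).

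In both parts, averaging over the signs gives $\mathbf E\,u(X_1,X_2^\sigma)=0$.

*Conclusion of part 1.* For a set $B=\{\ell_1<\ell_2<\cdots\}$ of odd size, put $y_B=y_{\ell_1}y_{\ell_2}^*y_{\ell_3}\cdots$. Expand the two matrix products. Terms belonging to different sets have mean zero by sign symmetry, so
$$
\mathbf E\,u(X_1,X_2)=\frac14\sum_{|B|\text{ odd}}(1-\vartheta^2)^{L-|B|}\vartheta^{2|B|}\,\mathbf E\,u(y_B,y'_B).
$$
For a singleton, the last expectation is $\kappa(u)$. For a larger set, its modulus is at most $\kappa(u)$: condition on all but the first factor, and use the invariance of $\kappa$ under multiplication of the variables by unitaries. Therefore
$$
\liminf_{L\to\infty}|\mathbf E\,u(X_1,X_2)|\ge\frac{2-\sinh1}{4e}\,\kappa(u)\ge\frac{\kappa(u)}{14}.
$$
Since $|F-u|\le\eta$, (8) gives $\kappa(u)\le C(\eta+\Lambda/\theta)$. Choose $\theta=\Lambda/\eta$.

*Conclusion of part 2.* Here $\mathbf E\,u(X_1,X_2)=s\kappa(u)$. The summands of $X_1$, $X_2$ and $X_2^\sigma$ are independent symmetric unitaries, scaled by $\vartheta$. Let $Z=\max\{\|X_1\|,\|X_2\|\}$. The tail bound for matrix Rademacher series [Tro12, Theorem 1.5] gives
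$$
\Pr(Z\ge t)\le2d\,e^{-t^2/(2s)}.
$$
Integration yields $\mathbf E[Z^2\mathbf 1_{Z>1/4}]\le d^{-3}$. The same holds with $X_2^\sigma$ in place of $X_2$.

Since $|\Psi-u|\le\eta+Z^2\mathbf 1_{Z>1/4}$, (8) gives
$$
\kappa(u)\le C\big(\eta\log d+d^{-1}+\Lambda/\theta\big).
$$
Choose $\theta=\Lambda/(\eta\log d+d^{-1})$. We obtain $u'$ with $\gamma(u')\le C\Lambda$ and $\|u-u'\|_{\sup}\le C(\eta\log d+d^{-1})$. Split $u-u'$ into two scalar multiples, of norms at most $C\eta\log d$ and $C/d$. By Fact 3(4), the second has $\gamma$-norm at most $C$, so we may add it to $u'$. ∎

*Proof of the lower bounds in Theorem 2.* Take a $T$-query PAC algorithm and project its output onto the unit disc. Its magnitude is at most one, and its mean satisfies $\|p-f\|_{\sup}\le\eta:=\varepsilon+2\delta$.

The components $P_{0,0}f$, $P_{1,0}f$ and $P_{0,1}f$ have supremum norm at most one, the last two because they are Fourier coefficients of $\omega\mapsto f(\omega g)$. By Fact 3(4), they have $\gamma_2$-norm at most one.

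Let $(a,b)$ be $(2,0)$ or $(1,1)$; the case $(0,2)$ follows by conjugation. Fix $v,w$ and put $u=\mathcal L_{a,b}f_{v,w}$. Since $f$ has degree at most two,
$$
u(h_1,h_2)=\mathbf E_{\omega_1,\omega_2}\big[\bar\omega_1\,\omega_2^{2b-1}f_{v,w}(\omega_1h_1,\omega_2h_2)\big],
$$
where the $\omega_i$ are uniform phases. In particular, $\|u\|_{\sup}\le1$.

Let $F$ be the Poisson extension of the same phase average of $p_{v,w}$. By Fact 4, $u$ is its own Poisson extension, so $|F-u|\le\eta$. Also $|F|\le1$, and the bounds of Proposition 2 hold for $F$ by averaging. We approximate $u$ as follows.

- For a two-way algorithm, apply Proposition 4(1) with $\Lambda=CT^2$.
- For an algorithm using only C-$g$ with $2T>n/20$, take $u'=u$. Fact 3(4) gives $\gamma(u)\le d\le CT$.
- For an algorithm using only C-$g$ with $2T\le n/20$, take $\Lambda=CT$. If $(a,b)=(2,0)$, apply Proposition 4(1) and recall that $\gamma=\gamma^\pm$ on bilinear forms. If $(a,b)=(1,1)$, apply Proposition 4(2).

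Sums of a polynomial of bounded supremum norm and a polynomial of bounded $\gamma_2$-norm (or $\gamma_2^\pm$-norm) form a closed, convex, balanced set. Proposition 3 therefore transfers these approximations to $P_{a,b}f$, at the cost of a constant factor. Summing over $(a,b)$ proves the bounds. The factor $\log d$ enters only through $P_{1,1}f$, which vanishes when $f$ has no terms $g_{ij}\bar g_{kl}$. ∎

## 4 Upper bound

**Algorithm 1** (Hadamard test for chains). The input is a decomposition $q=\sum_jq_j$ into forward chains, with weights $w_j$ and total weight $w$.

1. Choose $j$ with probability $w_j/w$, and normalize each factor of $q_j$ to norm one.
2. Cut the chain between its factors $g^*$ and its factors $g$. This writes $q_j/w_j=\langle\xi(g),\varphi(g)\rangle$, where both vectors involve only $g$.
3. Dilate each contraction to a unitary, using a separate flag qubit for each. This makes $\xi$ and $\varphi$ unit vectors and preserves their inner product.
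4. Prepare $(|0\rangle\xi(g)+|1\rangle\varphi(g))/\sqrt2$. Measure Pauli $X$ or Pauli $Y$ on the first qubit, each with probability $1/2$. On outcome $\pm1$, output $\pm2w$ or $\pm2iw$, respectively.

**Proposition 5.** *Every polynomial $q$ of degree at most $m$ is the mean of an $m$-query algorithm of magnitude at most $3\gamma_m(q)$. It is also the mean of a two-way algorithm with $2m$ queries and magnitude at most $3\gamma_m^\pm(q)$.*

*Proof.* Run Algorithm 1 with $w\le\frac32\gamma_m(q)$. The two measurements have means $\operatorname{Re}q_j/w_j$ and $\operatorname{Im}q_j/w_j$, so the output has mean $q$. Each factor $g$ or $g^*$ of the chain costs one query to C-$g$.

In the two-way case, apply the whole chain on one branch. Provide one slot for C-$g$ and one for C-$g^*$ at each position. ∎

*Proof of Corollary 1.* Apply Proposition 5 to $P_{\le m}p$. Theorem 1 bounds the magnitude, and
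$$
\|f-P_{\le m}p\|_{L^2}^2=\|f-P_{\le m}f\|_{L^2}^2+\|P_{\le m}(f-p)\|_{L^2}^2<2\varepsilon .\qquad∎
$$

*Proof of the upper bounds in Theorem 2.* Choose $q$ attaining $\mathsf{Had}_{\varepsilon/2}(f)$. Average independent runs of Algorithm 1, and apply Hoeffding's inequality to the real and imaginary parts.

With inverse queries, choose $q$ attaining $\mathsf{Had}^\pm_{\varepsilon/2}(f)$ and apply amplitude estimation to the four output probabilities. Amplitude estimation achieves additive error $\epsilon$ with $O(\epsilon^{-1}\log(1/\delta))$ uses of the circuit and its inverse [BHMT02]. ∎

The next proposition completes the proof of Theorem 1.

**Proposition 6.** *Let $T\ge m\ge1$. For all sufficiently large $d$, some $T$-query algorithm of magnitude one has a mean $p$ with*
$$
\gamma_m(P_{\le m}p)\ge\|P_{\le m}p\|_{\sup}\ge\frac12\Big(\frac T{24m}\Big)^{m/2}.
$$

*Proof.* Let $t\ge T/(3m)$ be the largest odd integer not exceeding $T/m$. The majority of $t$ independent signs of mean $x$ has mean $\varphi(x)$, where $\varphi$ is an odd polynomial and
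$$
\varphi'(0)=t\binom{t-1}{(t-1)/2}2^{1-t}\ge\sqrt{t/2}.
$$

Put $z=g_{11}$, and choose a uniform $(2T+1)$-th root of unity $\omega$. Run $m$ groups of $t$ ordinary Hadamard tests for $\operatorname{Re}(\bar\omega z)$. Output $\omega^m$ times the product of the $m$ majorities. The mean is
$$
p=z^m\sum_{j\ge0}c_j|z|^{2j},\qquad c_0=(\varphi'(0)/2)^m,
$$
where the finitely many $c_j$ do not depend on $d$.

Multiplying the first row or the first column of $g$ by a phase multiplies $p$, and hence $P_{\le m}p$, by the $m$-th power of that phase. The only polynomials of degree at most $m$ with this property are the multiples of $z^m$. The coefficient of $z^m$ in $P_{\le m}p$ is
$$
\sum_jc_j\,\frac{\mathbf E|z|^{2m+2j}}{\mathbf E|z|^{2m}}.
$$
Since $\mathbf E|z|^{2l}=\binom{d+l-1}{l}^{-1}$, this tends to $c_0$ as $d\to\infty$. ∎

## 5 Applications

### 5.1 Adaptivity and inverse queries

**Corollary 2.** *Let $f$ have degree at most two, with $\|f\|_{\sup}\le1$.*

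1. *Suppose that $f$ is a linear function of the channel $\varrho\mapsto g\varrho g^*$, and put $T=Q_{\varepsilon,\varepsilon}(f)$. Then $f$ can be estimated within $O(\varepsilon\log d)$ by averaging $O(T^2\varepsilon^{-2}\log(1/\delta))$ independent experiments. Each experiment uses the channel once, with an ancilla and without control.*
2. *If $f$ has no terms $g_{ij}\bar g_{kl}$, then*
$$
Q_{C\varepsilon,\delta}(f)=O\big(Q^\pm_{\varepsilon,\varepsilon}(f)^4\,\varepsilon^{-2}\log(1/\delta)\big).
$$

*Proof.* Let $q$ be the approximant from the relevant lower bound in Theorem 2. Let $q_0$ be its average over global phases. This average retains exactly the constants and the chains with one $g$ and one $g^*$.

In part 1, $q_0$ approximates $f$ at least as well as $q$ does. When Algorithm 1 is run on a nonconstant chain of $q_0$, both branches apply $g$ once. They can therefore share one uncontrolled query.

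In part 2, the phase average $f_0$ of $f$ is constant. The polynomial $q-q_0+f_0$ has at most twice the error of $q$, and all its chains are forward.

In both parts, Hoeffding's inequality completes the proof. ∎

### 5.2 Two-point functions

Let $d$ be even, and let $Z$ be a traceless Hermitian unitary.

**Proposition 7.** *Let $P$ be a projection of rank $1\le r\le d/2$, and let $f(g)=\frac1r\operatorname{Tr}(PgZg^*)$. Then $\gamma_2^\pm(f)\le1$, whereas*
$$
\frac d{4r}\le\mathsf{Had}_{1/2}(f)\le\gamma_2(f)\le\frac dr .
$$
*For $\varepsilon=c/\log d$, with a small absolute constant $c>0$, we have $Q_{\varepsilon,\varepsilon}(f)=\Omega(d/r)$ and $Q_{\varepsilon,\varepsilon}(f)\le(d/r)\,\mathrm{polylog}(d)$.*

*Proof.* Expanding the trace in a basis of the range of $P$ gives $\gamma_2^\pm(f)\le1$. Expanding $\operatorname{Tr}(Zg^*Pg)$ in an eigenbasis of $Z$ gives $\gamma_2(f)\le d/r$.

Let $g_\pm$ be uniform among the unitaries for which the range of $g^*Pg$ lies in the $\pm1$ eigenspace of $Z$. Then $f(g_\pm)=\pm1$. Both laws are invariant under global phases, so only chains with one $g$ and one $g^*$ can distinguish them. Their invariance under the commutants of $P$ and $Z$ gives
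$$
\mathbf E\,g_+\varrho g_+^*-\mathbf E\,g_-\varrho g_-^*=\frac{2r}d\operatorname{Tr}(Z\varrho)\Big(\frac Pr-\frac{I-P}{d-r}\Big).
$$
This map has diamond norm at most $4r/d$. The two expectations of a forward chain of weight one therefore differ by at most $4r/d$. Those of a $1/2$-approximant of $f$ differ by at least $1$. This proves the bound on $\mathsf{Had}_{1/2}(f)$, and Theorem 2 gives the query lower bound.

For the upper bound, apply $g$ to a uniformly chosen vector from an eigenbasis of $Z$, and measure $P$. On success, output $d/r$ times the eigenvalue; otherwise output zero. This estimator is unbiased and has second moment $d/r$. Take a median of means. ∎

The next example explains why we use chains in place of the parallel test of [Sur25].

**Proposition 8.** *Let $f(g)=\frac1d\operatorname{Tr}(ZgZg^*)$, so that $\gamma_2(f)\le1$. For $m<d/2$, put*
$$
\Xi(g)=\bigoplus_{0\le l,l'\le m}g^{\otimes l}\otimes g^{*\otimes l'}\otimes I .
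$$
*If $|\operatorname{Tr}(A\,\Xi(g))-f(g)|\le1/2$ for all $g$, then $\|A\|_1\ge d/4$.*

*Proof.* Let $h$ be Haar distributed on the commutant $\mathsf U(d/2)^2$ of $Z$, and let $\sigma$ exchange the two eigenspaces. Then $f(h)=1$ and $f(\sigma h)=-1$.

For $1\le l<d/2$, every irreducible constituent of $h^{\otimes l}$ has dimension at least $d/2$. By Schur orthogonality, $\mathbf E\,\pi(h)\otimes\pi'(h)^*$ vanishes for inequivalent irreducible representations, and equals the swap divided by $\dim\pi$ when $\pi=\pi'$. Thus every block of $\mathbf E\,\Xi(h)$ and of $\mathbf E\,\Xi(\sigma h)$, except their common constant block, has norm at most $2/d$. Hence $1\le4\|A\|_1/d$. ∎

This $f$ is a matrix element of the adjoint representation. The value $\|A\|_1=1$ used for irreducible matrix elements in [Sur25, Section 5.2.3] is therefore not available in every orthonormal basis.

### 5.3 A cubic polynomial

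*Proof of Theorem 3.* Write $d=3n$ and put
$$
f(g)=\sum_{s=1}^n g_{s,1}\;g_{n+s,\,n+1}\;g_{2n+s,\,2n+1}.
$$
The Cauchy–Schwarz inequality gives $|f|\le1$. It also shows that the terms with $|g_{s,1}|<\varepsilon/2$ have total modulus at most $\varepsilon/2$.

There are at most $4/\varepsilon^2$ other indices. Measuring $g|1\rangle$ in the standard basis $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ times finds all of them with probability greater than $1-\delta/2$. The sum over the observed indices has $\gamma_3$-norm at most the number of measurements. Repeating Algorithm 1 estimates it within $\varepsilon/2$. This proves the upper bound on $Q_{\varepsilon,\delta}(f)$.

Now let $q$ be as in the theorem, and restrict $f$ and $q$ to $\mathsf B_3$. Put $u=\mathcal L_{3,0}\,q$. Propositions 5 and 2(1) give
$$
\gamma^\pm(u)\le Cm^3\gamma_m^\pm(q).
$$
The restriction of $f$ is trilinear, so $\mathcal L_{3,0}f=f$.

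For a contraction $Y$, the derivative of $\phi_X(h)$ at $X=0$ in direction $Y$ is $hH$, where $H=h^*Y-Y^*h$ is skew-Hermitian and $\|H\|\le2$. Along $t\mapsto he^{tH}$, a polynomial of degree at most $m$ is an exponential sum with frequencies in $[-2m,2m]$. Bernstein's inequality bounds its derivative by $2m$ times its supremum. Applying this in each of the three blocks gives
$$
\|u-f\|_{\sup}\le(2m)^3\|q-f\|_{\sup}\le\frac12 .
$$

With $Y_s=|s\rangle\langle1|$, we have $f(Y_s,Y_s,Y_s)=1$, and hence $|u(Y_s,Y_s,Y_s)|\ge1/2$ for every $s$.

On the other hand, consider a trilinear chain whose factors all have norm one, and let $\xi^*$ be its final row. Its value at $(Y_s,Y_s,Y_s)$ has modulus at most $\|(\langle s|\otimes I)\xi\|$. The average of this quantity over $s$ is at most $n^{-1/2}$. Therefore $\gamma^\pm(u)\ge\sqrt n/2$, which proves the theorem. ∎

## A Appendix

**Lemma A.1.** *In the proof of Proposition 2(2), the form*
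$$
\langle\psi_{\mathcal J,kT},M\psi_{\mathcal I,kT}\rangle-\langle\psi'_{\mathcal J,kT},M\psi'_{\mathcal I,kT}\rangle
$$
*has $\gamma$-norm at most $C_kK$.*

*Proof.* Let the $Y_i$ be contractions. If $\xi_t$ denotes the part of a vector $\xi$ of total degree $t$, define
$$
\|\xi\|_\star^2=\sum_t(3/2)^{2t}\|\xi_t\|^2 .
$$
In this norm, $S_i$ has norm $3/2$, so $(I+X_i^*S_i)^{-1}$ and $(I+S_iX_i^*)^{-1}$ have norm at most $4$. The operators $\Pi_i$, $\Gamma_i$ and $\Gamma_i'$ preserve degree. Consequently,
$$
\|R_t\|_\star\le7,\qquad\|B_t\|_\star,\|G_t\|_\star\le4,\qquad\|\Gamma_i\|_\star,\|\Gamma_i'\|_\star\le n+1 .
$$

Expanding (5) completely gives at most $T^k\le n^k$ products, each containing at most $k$ operators $\Gamma_i$. Replace these by $\Gamma_i'$ one at a time. The vector $\xi$ on which the replaced operator acts satisfies
$$
\|\xi\|_\star\le7^{kT}\big(16(n+1)\big)^k .
$$
Since $\Gamma_i-\Gamma_i'$ vanishes on total degrees at most $n/2$,
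$$
\|(\Gamma_i-\Gamma_i')\xi\|\le(n+1)(2/3)^{n/2}\|\xi\|_\star .
$$
The product of the operators applied afterwards has ordinary norm at most $(4(n+1))^k$. As $kT\le n/20$ and $7^{1/20}(2/3)^{1/2}<e^{-1/10}$, we obtain
$$
\|\psi_{\mathcal I,kT}-\psi'_{\mathcal I,kT}\|\le C_kn^{3k+1}e^{-n/10}.
$$

The same bound holds for $\mathcal J$, and the primed vectors have norm at most $C_kn^{k/2}$. Taking the $Y_i$ to be matrix units, every coefficient of the difference form is at most $C_kKn^{C_k}e^{-n/10}$ in modulus. There are at most $(n+1)^{2k}$ coefficients, so Fact 3(3) proves the claim. ∎

**Lemma A.2.** *If $\sigma\in\mathfrak S_a\times\mathfrak S_b$ has $c(\sigma)$ cycles and $d\ge k=a+b$, then its trace on $V_0$ satisfies $|\tau(\sigma)|\le C_kd^{c(\sigma)}$.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. The trace of $\sigma$ on $V$ is $d^{c(\sigma)}$. The permutation $\sigma$ permutes the summands in Fact 1(2), so only the matchings that it fixes contribute to this trace.

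The empty matching contributes $\tau(\sigma)$. Any other fixed matching contributes the trace, on traceless tensors, of the restriction of $\sigma$ to the unmatched positions. This restriction acts on fewer positions and has at most $c(\sigma)$ cycles. There are at most $C_k$ matchings, so the induction hypothesis gives the bound. ∎
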